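# TWO-POINT CHARACTERIZATIONS OF SOLUTION SETS: THE LARGEST CLASS OF $C^1$ OBJECTIVE FUNCTIONS ON $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all continuously differentiable functions on $\mathbb R^n$ whose solution sets over all convex sets can be recognized from one solution, apart from stationary points, by a test on the directional derivatives at the solution and at the candidate. They are the quasiconvex functions and three explicit families built from nonconvex quadratic functions. Whenever any such test works, a test of Ivanov works too. We also find all $C^1$ functions on $\mathbb R^n$ for which that test holds without exception. For $C^1$ functions without stationary points on an open convex set, we show that the quasiconvex and the quadratic behavior can meet only along Lorentz cones.

2020 *Mathematics Subject Classification:* 90C26, 90C20, 26B25, 53A15.

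*Key words:* solution set, quasiconvex function, pseudoconvex function, quadratic function, characterization of quadrics.

**1. Introduction.** Let $X\subset\mathbb R^n$ be open and convex, let $f:X\to\mathbb R$ be continuously differentiable, and put $h(x,u)=\langle\nabla f(x),u\rangle$. For a convex set $S\subset X$, let $\overline S$ be the solution set of the problem

$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in S .$$

Our aim is to find the functions $f$ for which $\overline S$ can be described, for every $S$, by comparing the gradient at a feasible point with the gradient at a known solution $\overline x$.

Mangasarian [10] gave such a description for convex programs. It was extended to nonsmooth convex programs by Burke and Ferris [4] and to pseudolinear programs by Jeyakumar and Yang [8]. Penot [12] and Suzuki and Kuroiwa [13] treated quasiconvex programs by means of special subdifferentials. Ivanov [6] showed that $\overline S$ equals

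$$S^*=\{z\in S\mid h(z,\overline x-z)=h(\overline x,z-\overline x)\}$$

in two cases, for different reasons: when $f$ is pseudoconvex, and when $f$ is a quasiconvex quadratic function. He asked whether his characterizations hold in a class wider than the pseudoconvex one, and proved converse results for quasiconvex functions on a fixed open set $S$. Later he showed that $\overline S$ consists of the nonstationary points of $S^*$ if $f$ is quasiconvex and $\nabla f(\overline x)\ne0$ [7, Theorem 2.3].

All these results assume some generalized convexity and concern particular formulas. We assume neither, and ask only that the characterization hold on every convex feasible set. Consider a class of $C^1$ functions on $\mathbb R^n$ that is closed under affine substitutions, including noninvertible ones. Suppose that some rule decides from $S$, $\overline x$, $z$, $\nabla f(\overline x)$ and $\nabla f(z)$ whether $z\in\overline S$, at least when both gradients are nonzero. We prove that each function of the class is quasiconvex or belongs to one of three families built from quadratic functions. These functions together form the largest such class, and $S^*$ is a rule for all of them. We also determine when $\overline S=S^*$ holds without exception. This answers the question of [6] for two-point characterizations of $C^1$ functions on $\mathbb R^n$.

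The closest geometric result known to us is due to Arnold and Tabachnikov [1, Theorem 3]. It says that a smooth closed strictly convex hypersurface is an ellipsoid if it has a nonvanishing normal field $N$ with $\langle N(x)+N(y),y-x\rangle=0$ for all its points $x,y$. In our problem no identity is given in advance, and the level sets may be singular, unbounded and nonconvex. To produce a quadric we use the shock wave equation, a classical tool for converses of Abel's theorem (see [5, 14] for such converses).

Section 3 settles the necessary condition in dimension one by a topological argument. Section 4 constructs the quadrics. The main theorems are proved in Section 5. Section 6 treats functions without stationary points on an arbitrary open convex set.

**2. Preliminaries.** Unless stated otherwise, all objective functions are of class $C^1$. A point $x$ is *stationary* if $\nabla f(x)=0$. A function is *quasiconvex* if its sublevel sets are convex. For such a function, $f(y)\le f(x)$ implies $h(x,y-x)\le0$. A *quadratic function* $q$ is a polynomial of degree at most two, and $Q$ denotes its Hessian.

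A *rule* is an arbitrary set $\mathcal R$ of tuples $(S,x,z,p,p')$, where $S\subset\mathbb R^n$ is convex and $x,z,p,p'\in\mathbb R^n$. The rule is *exact* for $f$ if

$$z\in\overline S\iff (S,\overline x,z,\nabla f(\overline x),\nabla f(z))\in\mathcal R$$

for all convex $S\subset X$, all $\overline x\in\overline S$ and all $z\in S$. It is *valid* for $f$ if this equivalence holds whenever $\overline x$ and $z$ are not stationary. A class of functions on $\mathbb R^n$ is *affinely closed* if, together with $f$, it contains $f\circ T$ for every affine map $T:\mathbb R^n\to\mathbb R^n$, invertible or not. The convex, pseudolinear, pseudoconvex, quasiconvex and quadratic functions form such classes.

Our necessary conditions use only the following property of a single function. Put

$$D(x,z)=\big(h(x,z-x),\ h(z,x-z)\big)\in\mathbb R^2 .$$

We call $f$ *testable* if there is a set $R\subset\mathbb R^2$ such that

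$$f(z)=f(x)\iff D(x,z)\in R$$

whenever $x$ minimizes $f$ on the segment $[x,z]\subset X$ and both components of $D(x,z)$ are positive. The set $R$ is arbitrary and may depend on $f$.

**Lemma 2.1.** *Testability is preserved by affine substitutions and by restriction to lines. If one rule is valid for all functions of an affinely closed class, then these functions are testable.*

P r o o f. The pair $D(x,z)$ for $f\circ T$ equals the pair $D(Tx,Tz)$ for $f$. This gives the first claim.

For the second, let $x$ minimize $f$ on $[x,z]$, and let $D(x,z)=(a,b)$ with $a,b>0$. Put $Ty=x+y_1(z-x)$. Then $0$ minimizes $f\circ T$ on $[0,e_1]$, and the gradients of $f\circ T$ at $0$ and $e_1$ are $ae_1$ and $-be_1$. Hence we may take

$$R=\{(a,b)\mid([0,e_1],0,e_1,ae_1,-be_1)\in\mathcal R\}.\qquad\square$$

A function $g$ on an open interval $I$ is called an *arch* with *center* $m$ if there is $r\ge0$, with $[m-r,m+r]\subset I$, such that:

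1. $g'=0$ on $[m-r,m+r]$, $g'>0$ to the left of this segment, and $g'<0$ to the right of it;
2. $g(2m-t)=g(t)$ on $I_m=I\cap(2m-I)$;
3. $g'$ is strictly decreasing on $I_m\cap(m+r,\infty)$.

We call $[m-r,m+r]$ the *top* and $I_m$ the *symmetric part* of the arch. These notions do not depend on the affine parametrization, so they apply to restrictions of $f$ to lines.

Let $s\ne t$. For an arch, $g(s)=g(t)$ holds if and only if both points lie on the top or $s+t=2m$. Indeed, if they lie on opposite sides of the top, then the one nearer to $m$ belongs to $I_m$, and $g$ is strictly monotone on each side. An arch on $\mathbb R$ is concave, tends to $-\infty$ at both ends, and satisfies

$$g(s)=g(t)\iff g'(s)+g'(t)=0\qquad(s\ne t).\tag{1}$$

We use two classical theorems. By Sard's theorem, the values of a $C^1$ function of one variable at its stationary points form a null set. By the Poincaré–Miranda theorem [9], a continuous map $(F_1,F_2)$ of a rectangle into $\mathbb R^2$ has a zero if $F_1\le0$ on one vertical side, $F_1\ge0$ on the other, and the same holds for $F_2$ on the horizontal sides.

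**3. Characterizations of the solution set of a one-dimensional program.** Although nothing is assumed about the set $R$, its existence forces symmetry.

**Theorem 3.1.** *A testable function $g$ on an open interval $I$ is either quasiconvex or an arch.*

P r o o f. We have $D(x,z)=(z-x)\,(g'(x),-g'(z))$, and exchanging $x$ and $z$ exchanges the two components. Call $x<z$ a *level pair* if $g(x)=g(z)=\min_{[x,z]}g$ and $g'(x)>0>g'(z)$. For such a pair both $D(x,z)$ and $D(z,x)$ belong to $R$. This gives the following fact.

$(*)$ *Suppose that the minimum of $g$ on $[x',z']$ is attained at an endpoint, and that $D(x',z')$ equals the value of $D$ at a level pair, up to the order of the components. Then $g(x')=g(z')$.*

Assume that $g$ is not quasiconvex. Then its maximum $M$ on some segment exceeds its values at both ends. Let $[m_1,m_2]$ be a connected component of the set of maximizers on that segment. Clearly $g'=0$ on $[m_1,m_2]$.

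For $c<M$ close to $M$, let $(x_c,z_c)$ be the component of $\{g>c\}$ that contains $[m_1,m_2]$. As $c\uparrow M$ we have $x_c\uparrow m_1$ and $z_c\downarrow m_2$, so

$$D(x_c,z_c)\to(0,0).\tag{2}$$

By Sard's theorem, $x_c,z_c$ is a level pair for almost every such $c$.

*Step 1. We have $g'(t)>0$ for all $t\in I$ with $t<m_1$, and $g'(t)<0$ for all $t\in I$ with $t>m_2$.*

Suppose that $g'$ has a zero to the left of $m_1$. Choose a level pair $x_c,z_c$ with $x_c$ to the right of this zero. Let $\xi$ be the largest zero of $g'$ below $x_c$, so that $g'>0$ on $(\xi,x_c]$. Choose $w\in(m_2,z_c)$ with $g'(w)<0$. For each $(x,z)$ in the rectangle $[\xi,x_c]\times[m_2,w]$, the point $x$ minimizes $g$ on $[x,z]$, and $g(x)\le c<g(z)$.

The first component of $D$ vanishes on the side $x=\xi$, and the second vanishes on the side $z=m_2$. On the respective opposite sides they are at least some $\varepsilon>0$. By the Poincaré–Miranda theorem, $D$ takes every value of $(0,\varepsilon)^2$ on the rectangle. By (2), one of these values is also taken at a level pair. This contradicts $(*)$.

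Thus $g'$ has no zero to the left of $m_1$, and it is positive there. The other side is treated in the same way.

It follows that the minimum of $g$ on any segment is attained at an endpoint. Moreover, for every value $c<M$ taken on both sides of $[m_1,m_2]$, the two solutions $x_c<z_c$ of $g=c$ form a level pair and are $C^1$ functions of $c$.

*Step 2. If $x_0<z_0$ is a level pair, then*

$$-g'(z)<g'(x_0)\quad\text{for all }z\in[m_2,z_0).\tag{3}$$

Suppose not, and let $z_1\in(m_2,z_0)$ be the first point with $-g'(z_1)=g'(x_0)$. For a nonzero pair of nonnegative numbers put

$$\kappa(a,b)=\Big(\max\{a,b\},\ \frac{\min\{a,b\}}{\max\{a,b\}}\Big).$$

This value determines $(a,b)$ up to order. Consider the path

$$\gamma_1(z)=\kappa(D(x_0,z))=\Big((z-x_0)g'(x_0),\ \frac{-g'(z)}{g'(x_0)}\Big),\qquad z\in[m_2,z_1].$$

Its second coordinate goes from $0$ to $1$. Its first coordinate stays between $\rho_1=(m_2-x_0)g'(x_0)>0$ and $\rho_2=(z_1-x_0)g'(x_0)$.

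Consider also $\gamma_2(c)=\kappa(D(x_c,z_c))$ for $c\in[g(x_0),c_1]$. Its second coordinate stays in $[0,1]$. At $c=g(x_0)$ its first coordinate is at least $(z_0-x_0)g'(x_0)>\rho_2$. By (2), we can choose $c_1<M$ so that the first coordinate at $c_1$ is less than $\rho_1$.

The Poincaré–Miranda theorem, applied to $\gamma_1(z)-\gamma_2(c)$, shows that the paths meet. By $(*)$, $g(z)=g(x_0)$ for some $z\in[m_2,z_1]$. This is impossible since $z_1<z_0$, and (3) is proved.

*Step 3. The function $g$ is an arch.*

Letting $z\to z_0$ in (3) gives $-g'(z_0)\le g'(x_0)$. The same argument for $t\mapsto g(-t)$ gives the opposite inequality. Hence $g'(x_c)=-g'(z_c)$ for all level pairs, and

$$\frac{d}{dc}(x_c+z_c)=\frac1{g'(x_c)}+\frac1{g'(z_c)}=0 .$$

Therefore $x_c+z_c=2m$, where $m=(m_1+m_2)/2$. As $c$ decreases through all values taken on both sides, one of $x_c,z_c$ tends to an end of $I$. So these points fill $I_m\setminus[m_1,m_2]$, which proves condition 2. Finally, (3) now reads $g'(z)>g'(z_0)$ for $m_2\le z<z_0$, which is condition 3. $\square$

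**Remark 3.1.** The theorem fails for nonsmooth concave functions if $h$ is the one-sided directional derivative. Take a compact perfect set $K$ of algebraically independent numbers of both signs [11]. Let $g$ be a primitive of a strictly decreasing function $\mathbb R\to K$ that takes both signs. When the components of $D(x,z)$ are positive, their ratio determines the two slopes, and hence $x$ and $z$. Thus $g$ is testable, but it is neither quasiconvex nor symmetric.

**4. The quadrics associated with a testable function.** In this section $f$ is testable on $X$. The set of lines has its usual topology. We say that a quadratic function $q$ *governs* an open set $\mathcal U$ of lines if, for each $L\in\mathcal U$, the function $q$ is strictly concave on $L$, and $f$ is an arch on $L\cap X$ whose center is the maximizer of $q$ on $L$.

**Theorem 4.1.** *If $f$ is not quasiconvex on $L_0\cap X$, where $L_0$ is a line, then some quadratic function governs a neighborhood of $L_0$.*

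P r o o f. By Theorem 3.1, $f$ is an arch on $L_0\cap X$. This settles the case $n=1$. For $n\ge2$, choose affine coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ with $L_0=\{y=0\}$. The nearby lines are $y=w+tu$, where $u$ and $w$ range over small balls around $0$. Failure of quasiconvexity is an open condition, so $f$ is an arch on each of these lines. Let $t=m(u,w)$ be its center.

Fix two values $c_1<c_2$ below the maximum on $L_0\cap X$, each taken on both sides of the top. By the implicit function theorem, the equation $f(t,w+tu)=c_k$ has two $C^1$ solutions $s_k(u,w)<t_k(u,w)$, and

$$s_k+t_k=2m\qquad(k=1,2).$$

Implicit differentiation shows that each of these four solutions $\tau$ satisfies the shock wave equation

$$\nabla_u\tau=\tau\,\nabla_w\tau .$$

For $P_k=s_kt_k$ we obtain

$$2\nabla_um=4m\nabla_wm-\nabla_wP_k,\qquad \nabla_uP_k=2P_k\nabla_wm.\tag{4}$$

Since $P_k=m^2-(t_k-s_k)^2/4$, we have $P_2>P_1$. Put

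$$A=\frac1{P_2-P_1},\qquad B=-2mA,\qquad C=P_1A .$$

The first equation of (4) gives $\nabla_wA=0$. The second gives $\nabla_uA=-2A\nabla_wm$, and then $\nabla_uC=0$. Thus $A=A(u)$ and $C=C(w)$. Moreover,

$$\nabla_wB=\nabla A(u),\qquad \nabla_uB=-2A\nabla_um+4mA\nabla_wm=A\nabla_wP_1=\nabla C(w).$$

Integrating these two equations, we get

$$B(u,w)-B(u,0)-B(0,w)+B(0,0)=\langle\nabla A(u)-\nabla A(0),w\rangle=\langle\nabla C(w)-\nabla C(0),u\rangle .$$

This expression is linear in $w$ and in $u$, so it equals $\langle Hu,w\rangle$ for a constant matrix $H$. The matrix is symmetric, being the Jacobian of $\nabla A$. With $a=\nabla A(0)$ and $b=\nabla C(0)$ it follows that

$$A=A(0)+\langle a,u\rangle+\tfrac12\langle Hu,u\rangle,\qquad C=C(0)+\langle b,w\rangle+\tfrac12\langle Hw,w\rangle,$$

$$B=B(0,0)+\langle a,w\rangle+\langle b,u\rangle+\langle Hu,w\rangle .$$

Define $q$ by

$$-q(t,y)=A(0)t^2+B(0,0)t+C(0)+t\langle a,y\rangle+\langle b,y\rangle+\tfrac12\langle Hy,y\rangle .$$

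Then $-q(t,w+tu)=At^2+Bt+C$. As $A>0$, the function $q$ is strictly concave on each of our lines, with maximizer $-B/(2A)=m$. $\square$

**Lemma 4.1.** *If $q$ and $\tilde q$ govern the same nonempty open set of lines, then $\tilde q=\alpha q+\beta$ with constants $\alpha>0$ and $\beta$.*

P r o o f. The maximizer of $q(x+tv)$ is $t=-\langle\nabla q(x),v\rangle/\langle v,Qv\rangle$. Hence, for $x$ and $v$ in suitable small balls,

$$\langle\nabla\tilde q(x),v\rangle=\alpha(v)\langle\nabla q(x),v\rangle,\qquad \alpha(v)=\frac{\langle v,\tilde Qv\rangle}{\langle v,Qv\rangle}>0 .$$

Differentiation in $x$ gives $\tilde Qv=\alpha(v)Qv$. By symmetry of the Hessians, $\alpha(v)\langle Qv,v'\rangle=\alpha(v')\langle Qv,v'\rangle$. Since $\langle Qv,v'\rangle<0$ when the ball is small, $\alpha$ is constant. So $\nabla(\tilde q-\alpha q)$ vanishes on a ball, and therefore everywhere. $\square$

**Lemma 4.2.** *Let $q$ govern $\mathcal U$, and let $y$ lie in the symmetric part of the arch on a line $L\in\mathcal U$. Then $\nabla f(y)=\lambda\nabla q(y)$ for some $\lambda\ge0$. If $y$ is not the center, then $f$ is constant near $y$ on the quadric $\{q=q(y)\}$.*

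P r o o f. Suppose that $y$ is not the center, and let $y^*\in L\cap X$ be its mirror image. Let $y'$ be close to $y$, with $q(y')=q(y)=q(y^*)$. The line through $y^*$ and $y'$ belongs to $\mathcal U$, and these two points are symmetric about its center. Hence $f(y')=f(y^*)$, which proves the second claim.

The derivative of $q$ along $L$ at $y$ is nonzero, so the quadric is smooth at $y$ and $\nabla f(y)=\lambda\nabla q(y)$. Both functions are nonincreasing along $L$ away from the center. Thus $\lambda\ge0$.

Now let $y$ be the center and $v$ the direction of $L$. If $\nabla q(y)\ne0$, we pass to the limit along $L$. Otherwise $\nabla q(y+tv)=tQv$. The limits from the two sides then place $\nabla f(y)$ on both rays generated by $Qv$ and $-Qv$, so $\nabla f(y)=0$. $\square$

**5. Characterizations of the solution set for an objective function on the whole space.** Let $\Phi$ be the set of nonconstant, nondecreasing, concave $C^1$ functions on $\mathbb R$. We say that $f:\mathbb R^n\to\mathbb R$ is of *quadratic type* if it has one of the following forms.

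(I) $f(x)=\psi(\|E(x-x_0)\|)$, where $E$ is a nonzero matrix, the norm is Euclidean, and $\psi$ is an arch on $\mathbb R$ with center $0$. Here we put $q(x)=-\|E(x-x_0)\|^2$.

(II) $f=\varphi\circ q$, where $\varphi\in\Phi$ and $q$ is a nonconvex quadratic function that is unbounded above.

(III) In suitable affine coordinates, $f=\varphi_+\circ q$ for $x_1\ge0$ and $f=\varphi_-\circ q$ for $x_1\le0$. Here $q=x_1^2-x_2^2-\dots-x_k^2$ with $2\le k\le n$, and $\varphi_\pm\in\Phi$ agree on $(-\infty,0]$.

All these functions are of class $C^1$.

**Theorem 5.1.** *For a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ the following are equivalent:*

a) *$f$ belongs to an affinely closed class for all of whose functions one rule is valid;*

b) *$f$ is testable;*

c) *$f$ is quasiconvex or of quadratic type;*

d) *for every convex $S$ and every $\overline x\in\overline S$, we have $\overline S\subset S^*$, and all points of $S^*\setminus\overline S$ are stationary.*

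P r o o f. Lemma 2.1 gives a) $\Rightarrow$ b).

b) $\Rightarrow$ c). Suppose that $f$ is not quasiconvex. By Theorem 4.1, some $q$ governs a nonempty open set of lines. Let $\mathcal G$ be the union of all open sets governed by $q$. Let $\mathcal N\supset\mathcal G$ be the set of all lines on which $q$ is strictly concave.

The directions $v$ with $\langle v,Qv\rangle<0$ form a path connected subset of the projective space. Indeed, each of them can be moved within this subset to its projection onto the sum of the negative eigenspaces of $Q$. Hence $\mathcal N$ is path connected.

For $L\in\mathcal N$ put $\mu(L)=\max_Lq$. On a line $L\in\mathcal G$ we can write $f=\varphi_L\circ q$. The function $\varphi_L$ is $C^1$ on $(-\infty,\mu(L))$ and tends to $-\infty$ at $-\infty$. By Lemma 4.2, for each $s$,

$$L\mapsto\varphi_L(s)\ \text{ is locally constant on }\ \{L\in\mathcal G\mid\mu(L)>s\}.\tag{5}$$

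We claim that $\mathcal G=\mathcal N$. Otherwise there is a path $L_\theta$, $\theta\in[0,1]$, in $\mathcal N$ with $L_\theta\in\mathcal G$ for $\theta<1$ and $L_1\notin\mathcal G$. Let $s<\min_\theta\mu(L_\theta)$. By (5) and continuity, $f$ equals $\varphi_{L_0}(s)$ at both points of $L_1$ where $q=s$. So $f$ tends to $-\infty$ at both ends of $L_1$, and it is not quasiconvex there. By Theorem 4.1, some $\tilde q$ governs a neighborhood of $L_1$. This neighborhood meets $\mathcal G$, so by Lemma 4.1 it is governed by $q$. This contradiction proves the claim.

The lines of $\mathcal N$ that meet a fixed connected component of $\{q>s\}$ form a connected set. Therefore, by (5), $\varphi_L(s)$ depends only on $s$ and on the component met by $L$.

After an affine change of coordinates and addition of a constant,

$$q=\|x'\|^2-\|x''\|^2\qquad\text{or}\qquad q=\|x'\|^2-\|x''\|^2+x_n.\tag{6}$$

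Here $x'$ and $x''$ are disjoint groups of coordinates, $x''$ is nonempty, and in the second case neither group contains $x_n$. In the second case $\{q>s\}$ is a strict epigraph, and so is connected. In the first case we can contract $x''$ to $0$ inside this set. Thus a nonempty set $\{q>s\}$ is connected, except when $q$ is as in (III) and $s\ge0$. In the exceptional case it has two components, distinguished by the sign of $x_1$.

Suppose that $q$ is not as in (III). Then the functions $\varphi_L$ define one $C^1$ function $\varphi$ on $(-\infty,\sup q)$. Every $x$ with $\nabla q(x)\ne0$ lies on a line $L\in\mathcal N$ with $\mu(L)>q(x)$. So $f=\varphi\circ q$ on the dense set of such points.

If $q$ is bounded above, it has the form $-\|E(x-x_0)\|^2$. By continuity we obtain (I), with $\psi(t)=f(x_0+tv)$ and $\|Ev\|=1$.

If $q$ is unbounded above, then $f=\varphi\circ q$ everywhere, and $t\mapsto\varphi(\mu-t^2)$ is an arch for arbitrarily large $\mu$. For such $\mu>0$, the function

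$$s\mapsto\sqrt{1-s/\mu}\ \varphi'(s),\qquad s<\mu,$$

is nonnegative and nonincreasing. Letting $\mu\to\infty$ gives $\varphi\in\Phi$, and we obtain (II).

Finally, let $q$ be as in (III). Apply the last argument separately to the lines meeting $\{q>0,\ x_1>0\}$ and to those meeting $\{q>0,\ x_1<0\}$. We get $\varphi_+,\varphi_-\in\Phi$. They agree for $s<0$, since $\{q>s\}$ is then connected. The formula in (III) holds where $q\ne0$, and by continuity it holds everywhere.

c) $\Rightarrow$ d). Let $z\in S$, $z\ne\overline x$, and $g(t)=f(\overline x+t(z-\overline x))$. Then $z\in S^*$ means that $g'(0)+g'(1)=0$.

We first record what happens when $g$ is quasiconvex. If $z\in\overline S$, then $g$ is constant on $[0,1]$, so $z\in S^*$. If $z\in S^*\setminus\overline S$, then $g'(0)\ge0$ by minimality and $g'(1)\ge0$ by quasiconvexity. Hence

$$g(0)<g(1),\qquad g'(1)=0.\tag{7}$$

Suppose that $f$ is quasiconvex; this case is essentially known [2, 7]. Under (7), we have $f(y)<f(z)$, and so $h(z,y-z)\le0$, for all $y$ near $\overline x$. Equality holds at $y=\overline x$. Thus $\nabla f(z)=0$.

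Suppose that $f$ is of quadratic type. At each point $\nabla f=\lambda\nabla q$ with $\lambda\ge0$. If $q$ is convex on the line through $\overline x$ and $z$, then $g$ is quasiconvex. Under (7), the derivative of $q$ along the line is positive at some $t\in(0,1)$, and hence also at $t=1$. So $\lambda=0$ at $z$, and $z$ is stationary.

It remains to consider a line on which $q$ is strictly concave. After an affine change of the parameter, the restriction of $f$ is $\psi(\sqrt{d^2+t^2})$ or $\varphi(\mu-t^2)$ with $\varphi\in\Phi$. In case (III) we use here that the line meets at most one component of $\{q>0\}$. The restriction is even, and for $t>0$ the negative of its derivative is

$$-\psi'\big(\sqrt{d^2+t^2}\big)\,\frac{t}{\sqrt{d^2+t^2}}\qquad\text{or}\qquad 2t\,\varphi'(\mu-t^2).$$

Each expression is nonnegative, nondecreasing, positive for large $t$, and strictly increasing where positive. So $g$ is an arch. By (1), $z\in\overline S$ if and only if $z\in S^*$.

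d) $\Rightarrow$ a). A function satisfying d) is testable, with $R$ the diagonal. The testable functions form an affinely closed class by Lemma 2.1. By the implications already proved, the rule defining $S^*$ is valid for all of them. $\square$

We now remove the exception for stationary points.

**Theorem 5.2.** *For a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ the following are equivalent:*

a) *$f$ belongs to an affinely closed class for all of whose functions one rule is exact;*

b) *$f$ is quasiconvex or of quadratic type, and*

$$\nabla f(z)=0,\ \ f(x)<f(z)\quad\text{imply}\quad h(x,z-x)>0;\tag{8}$$

c) *$\overline S=S^*$ for every convex $S$ and every $\overline x\in\overline S$.*

P r o o f. a) $\Rightarrow$ b). By Theorem 5.1 we only need to prove (8). Suppose that it fails for $x$ and $z$. A minimizer $\overline x$ of $f$ on $[x,z]$ then satisfies $f(\overline x)<f(z)$ and $h(\overline x,z-\overline x)=0$. Put $Ty=\overline x+y_1(z-\overline x)$. Exactness for $f\circ T$ shows that $([0,e_1],0,e_1,0,0)\notin\mathcal R$. But the class contains a constant function, for which this tuple must belong to $\mathcal R$.

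b) $\Rightarrow$ c). By Theorem 5.1, $\overline S\subset S^*$, and any $z\in S^*\setminus\overline S$ is stationary. For such a point $h(\overline x,z-\overline x)=0$ and $f(\overline x)<f(z)$, contrary to (8).

c) $\Rightarrow$ a). If $f$ satisfies c), so does $f\circ T$, as we see by applying c) to the sets $T(S)$. Hence the functions satisfying c) form the required class. $\square$

Pseudoconvex functions satisfy (8) vacuously, since their stationary points are global minimizers. Quadratic functions satisfy it because $h(x,z-x)=2(f(z)-f(x))$ when $z$ is stationary.

**Example 5.1.** The functions $-e^{-x_1x_2}$ and $-(x_1^2+x_2^2)^2$ are of quadratic type and satisfy (8). Thus $\overline S=S^*$ always holds for them, although they are neither quasiconvex nor quadratic.

The function $e^{x_1x_2}$ has the same solution sets as $-e^{-x_1x_2}$, but it is not testable. Its restriction $e^{-t^2}$ is neither quasiconvex nor concave. The strictly concave function $-x_1^4-x_2^4$ is not testable either, because its restriction $-t^4-(1+2t)^4$ is not symmetric about any point.

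It is known that a function is convex if all its linear perturbations are quasiconvex (see [3]). Here is the counterpart for characterizations of solution sets.

**Corollary 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. All the functions $f-\langle p,\cdot\rangle$, $p\in\mathbb R^n$, are testable if and only if $f$ is convex or quadratic.*

P r o o f. Sufficiency follows from Theorem 5.1. Conversely, suppose that $f$ is not convex. After subtracting a linear function we may assume that it is not quasiconvex. Then it is of quadratic type, and its restriction $g$ to any line with direction in the open cone $\{v\mid\langle v,Qv\rangle<0\}$ is an arch.

If $c$ is interior to the range of $g'$, then $g(t)-ct$ is not quasiconvex. So it is an arch, with some center $m_c$, and

$$g'(m_c+t)+g'(m_c-t)=2c\qquad(t\in\mathbb R).$$

The range of $g'$ is thus symmetric about each of its interior points, and therefore equals $\mathbb R$. For every $c$, the function $g'$ is strictly decreasing where $g'\ne c$. Hence it is strictly decreasing on $\mathbb R$, and each $m$ equals $m_c$ for $c=g'(m)$. So the continuous function $g'$ satisfies Jensen's equation and is affine.

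Choose a basis in the cone. In these coordinates $f$ is quadratic in each variable separately, so it is a polynomial. If its degree exceeded two, its leading form would vanish on the open cone, which is impossible. $\square$

**6. Characterizations of the solution set for an objective function on an open convex set.** On a proper subset of $\mathbb R^n$ the two kinds of behavior can occur together. For functions without stationary points we determine where they can meet.

**Theorem 6.1.** *Let $f$ be a testable $C^1$ function without stationary points on an open convex set $X$. Let $\Omega$ be the set of points at which the restriction of $f$ to some line has a strict local maximum. Then $\Omega$ is open, and $f$ is quasiconvex on every convex subset of $X\setminus\Omega$.*

*For each connected component $\Omega_0$ of $\Omega$ there is a nonconvex quadratic function $q$ such that $\nabla f$ is a positive multiple of $\nabla q$ at every point of $\Omega_0$, and at least one of the following holds:*

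a) *$\Omega_0=X$;*

b) *in suitable affine coordinates $q=x_1^2+\dots+x_k^2-x_n^2$ with $1\le k<n$, and $\Omega_0$ is a connected component of $\{x\in X\mid q(x)>0\}$.*

P r o o f. Call $q$ a *model at* $y$ if $\nabla f$ is a positive multiple of $\nabla q$ at all points near $y$, and there is a vector $v$ with

$$\langle\nabla q(y),v\rangle=0,\qquad\langle v,Qv\rangle<0.\tag{9}$$

In this case $y\in\Omega$. Since $\nabla q(y)\ne0$, a small correction of $v$ shows that $q$ is also a model at all nearby points.

Let $q$ be a model at $y$, and let $v$ be any vector satisfying (9). On each line close to $y+\mathbb Rv$, the maximizer of $q$ is close to $y$, so it is a strict local maximizer of $f$ on that line. By Theorem 3.1, it is the center of an arch. Thus $q$ governs a neighborhood of $y+\mathbb Rv$. Any other model at $y$ also has a strict maximum at $y$ along this line. By Lemma 4.1, the model is unique up to a positive factor and an additive constant.

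Conversely, let $p$ lie on the top of an arch on a line $L$. By Theorem 3.1, this includes all points of $\Omega$. Let $q$ govern a neighborhood of $L$. Each $y$ near $p$ lies in the symmetric part of the arch on the parallel line through $y$. By Lemma 4.2 and the absence of stationary points, $q$ is a model at $p$.

It follows that $\Omega$ is open and contains all tops. If $f$ is not quasiconvex on a segment, then the segment contains a top and so meets $\Omega$. By uniqueness and connectedness, one function $q$ is a model at all points of $\Omega_0$.

Let $p\in X$ be a boundary point of $\Omega_0$, and let $y_j\in\Omega_0$ tend to $p$. We claim that there are no vectors $v_j$ with

$$\langle\nabla q(y_j),v_j\rangle=0,\qquad v_j\to v,\qquad\langle v,Qv\rangle<0.\tag{10}$$

Suppose that there are. For large $j$, the function $q$ governs a neighborhood of the line $y_j+\mathbb Rv_j$, whose center is $y_j$. Since $X$ is open, the symmetric part contains the points $y_j+tv_j$ with $|t|<\delta$, for a fixed small $\delta>0$. Apply Lemma 4.2 and pass to the limit. For $0<|t|<\delta$ we have

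$$\langle\nabla q(p+tv),v\rangle=t\langle v,Qv\rangle\ne0,$$

and $\nabla f(p+tv)$ is a nonnegative, hence positive, multiple of $\nabla q(p+tv)$. So $p\in\Omega$. This is impossible for a boundary point of a component of the open set $\Omega$, and the claim is proved.

Now write $q$ in one of the forms (6). If $x''$ contains at least two coordinates, choose unit vectors $v_j$ in the $x''$-space orthogonal to $\nabla q(y_j)$. A subsequence satisfies (10). If $q$ has the linear term $x_n$, let $e$ be a coordinate vector of the $x''$-space. Then $v_j=e-\langle\nabla q(y_j),e\rangle e_n$ satisfies (10). In both cases $\Omega_0$ has no boundary point in $X$, so $\Omega_0=X$.

In the remaining case we may write $q=\|x'\|^2-x_n^2$. Suppose that $q(y)\le0$ and $\nabla q(y)\ne0$. Then $\langle y',v'\rangle=y_nv_n$ implies $|v_n|\le\|v'\|$, so (9) has no solution. Hence $\Omega_0\subset\{q>0\}$. Where $q(y)>0$, a solution of (9) depending continuously on $y$ is given by

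$$v'=\frac{y_n\,y'}{\|y'\|^2},\qquad v_n=1,$$

with the other coordinates zero. So $\Omega_0$ has no boundary point in $X\cap\{q>0\}$, and b) holds. $\square$

**Example 6.1.** Case b) can occur with a function that is not a transform of a single quadratic function. Let

$$X=\{x\in\mathbb R^2\mid x_1>0\},\qquad f(x)=x_1x_2-(\min\{x_2,0\})^2 .$$

There are no stationary points, $\Omega=\{x\in X\mid x_2>0\}$, and $q=x_1x_2$. For $x_2<0$ the gradients of $f$ and $q$ are not parallel.

Nevertheless $\overline S=S^*$ for every convex $S\subset X$ and every $\overline x\in\overline S$. It suffices to check this on lines. If a line does not cross $\{x_2=0\}$ inside $X$, then $f$ is quadratic on it. Any other line has the form $(p+\alpha t,t)$ with $p>0$, and the restriction is

$$g(t)=pt+\alpha t^2-(\min\{t,0\})^2,\qquad p+\alpha t>0 .$$

For $\alpha\ge1$ this function is convex, and for $0\le\alpha<1$ its derivative is positive. In both cases it is pseudoconvex. For $\alpha<0$ it is a strictly concave arch with symmetric part $(0,p/|\alpha|)$, so (1) holds. Thus the assumption that $f$ is defined on all of $\mathbb R^n$ cannot be omitted from the classification in Section 5.
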